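# Two Kernels Are Almost Enough: Counting the MMDs Needed for Gromov-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuralGW predicts the Gromov-Wasserstein (GW) distance between two graphs from several maximum mean discrepancies (MMDs) between their node embeddings. We ask how many MMDs this requires, for weighted graphs on $n$ nodes and Lipschitz networks. With a permutation-equivariant encoder, no number of Gaussian bandwidths improves on the worst-case relative error of the best single Hilbert distance. After one virtual node is added, any two distinct bandwidths achieve relative error $\varepsilon$, for every $n$ and every $\varepsilon>0$. Exact computation is also possible, and the least number of MMDs for it lies between $(\frac12-o(1))n^2$ and $2n^2$. Both constructions use a piecewise linear encoder whose differences determine GW. The method also embeds every quotient of Euclidean space by a finite orthogonal group into a pseudo-Euclidean space with distortion $1+\varepsilon$.

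## 1 Introduction

The GW distance (Mémoli, 2011) compares graphs without a given correspondence between their nodes. Its evaluation is NP-hard (Breitung et al., 2026), which makes it attractive to encode each graph once and then compare the codes.

The paper *Bridging Graph Worlds* (BGW) proposes a particular comparison. Its model, NeuralGW, encodes a graph as a point cloud, computes Gaussian MMDs between two clouds at $S$ bandwidths, and passes these $S$ numbers to a multilayer perceptron. Its baseline, NeuralGW-Naive, uses one Euclidean distance between pooled embeddings. On DHFR, BGW report relative errors of about $0.26$ for the baseline and for $S=1$, $0.14$ for $S=3$, and $0.13$ for $S=9$.

We ask what the number $S$ buys. Universal approximation theorems do not answer this. They control additive error, which says nothing about pairs closer than the error, and they let the Lipschitz constants grow without limit. Our contributions are the following.

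- We show that an equivariant Gaussian MMD layer of any width cannot beat the Euclidean distortion of GW (Proposition 1).
- We construct a piecewise linear encoder $\lambda$ such that $\mathrm{GW}(x,y)$ is a Lipschitz function of $\lambda(x)-\lambda(y)$ (Proposition 2).
- We prove that two bandwidths and one virtual node give distortion $1+\varepsilon$ (Theorem 1).
- We prove that exact computation takes $\Theta(n^2)$ MMDs (Theorem 2).

Section 2 fixes notation, Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminary Knowledge

### 2.1 Gromov-Wasserstein Distance

Let $n\ge2$ and $N=\binom n2$. A *graph* is a symmetric nonnegative $n\times n$ matrix with zero diagonal. Let $\mathbb W_n$ be the cone of all graphs and $\mathbb G_n$ the set of those with entries at most $1$. Matrices carry the Frobenius norm. With $\pi$ ranging over couplings of two uniform measures,
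$$\mathrm{GW}(x,y)^2=\min_\pi\sum_{i,j,k,l}(x_{ik}-y_{jl})^2\pi_{ij}\pi_{kl}.$$
This is a pseudometric (Chowdhury & Mémoli, 2019). In proofs we use $d=n\,\mathrm{GW}$.

For permutations $\sigma,\tau$, write $y^{\sigma,\tau}_{ik}=y_{\sigma(i)\tau(k)}$ and $y^\sigma=y^{\sigma,\sigma}$. Birkhoff's theorem gives
$$d(x,y)^2=\min_p\sum_{\sigma,\tau}p_\sigma p_\tau\|x-y^{\sigma,\tau}\|^2,\tag{1}$$
where $p$ ranges over probability vectors on permutations. Since some $p_\sigma\ge1/n!$,
$$d(x,y)\le\min_\sigma\|x-y^\sigma\|\le n!\,d(x,y).\tag{2}$$
We call a map *invariant* if it is unchanged by relabeling. By (2), every invariant Lipschitz map is also Lipschitz for $d$.

### 2.2 Maximum Mean Discrepancy

The MMD between two point clouds is the Hilbert distance between the kernel means of their uniform measures (Gretton et al., 2012). Write $\mathrm{MMD}_\gamma$ for the kernel $\exp(-\gamma\|z-z'\|^2)$, and $\kappa$ for its feature map. Differentiating the kernel gives
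$$\langle D\kappa(z)\xi,D\kappa(z')\xi'\rangle=2\gamma\exp(-\gamma\|z-z'\|^2)\langle\xi,\xi'\rangle\quad\text{if }\xi\perp z-z'.\tag{3}$$
The second derivative of $\kappa$ is bounded. So for $z,z'$ within $O(t)$ of $z_0$,
$$\kappa(z)-\kappa(z')=D\kappa(z_0)(z-z')+O(t\|z-z'\|).\tag{4}$$

### 2.3 Euclidean Distortion

A predictor $f$ has *distortion at most $D$* if $\mathrm{GW}\le f\le D\cdot\mathrm{GW}$ on $\mathbb G_n\times\mathbb G_n$. Let $c_2(n)$ be the infimum of the distortions of $\|\Phi(x)-\Phi(y)\|$ over maps $\Phi$ into Hilbert space. This is the optimum for the naive baseline in unrestricted dimension.

We use two classical facts (see Benyamini & Lindenstrauss, 2000). Squared Hilbert distances are closed under averages and pointwise limits, by Schoenberg's criterion. A Lipschitz map from an open subset of $\mathbb R^r$ into a Hilbert space is differentiable almost everywhere.

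## 3 The MMD Counting Framework

### 3.1 Motivation

A *model of width $S$* is a predictor
$$f(x,y)=g(\alpha_1,\dots,\alpha_S),\qquad\alpha_s=\|\Phi_s(x)-\Phi_s(y)\|,$$
where each $\Phi_s$ is an invariant Lipschitz map from $\mathbb G_n$ into a Hilbert space, and the head $g$ is Lipschitz. No bound is placed on dimensions or Lipschitz constants.

In an *equivariant Gaussian model*, $\alpha_s=\mathrm{MMD}_{\gamma_s}(Z(x),Z(y))$. Here $Z$ is Lipschitz, assigns a Euclidean vector to each node, and commutes with relabeling. A *virtual node* is one further point of the cloud, given by an invariant Lipschitz map.

**Proposition 1.** *Every model of width one, and every equivariant Gaussian model of any width, has distortion at least $c_2(n)$. Moreover, $c_2(n)\to\infty$.*

The proof is in Appendix A. Near the empty graph all node embeddings nearly coincide, so every bandwidth measures the same difference of means. The last assertion follows from Andoni et al. (2018).

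### 3.2 Model Architecture

Order the $N$ edges of $x$ so that their weights satisfy $x_{(1)}\ge\dots\ge x_{(N)}$, and put $x_{(N+1)}=0$. Let $A_k(x)$ be the 0/1 adjacency matrix of the first $k$ edges, and let $a_k(x)=x_{(k)}-x_{(k+1)}$ be the $k$-th *gap*. Then
$$x=\sum_ka_k(x)A_k(x),$$
and $A_k(x)$ is independent of tie-breaking whenever $a_k(x)>0$.

Fix an integer $m\ge1$ and put $C=n^3n!$. Cut the orthant $\mathbb R_+^N$ of gap vectors into relatively open cones, called cells, by the hyperplanes
$$a_i=0,\qquad a_i=ra_j\quad\big(i\ne j,\ r\in\{C,\tfrac1m,\tfrac2m,\dots,1\}\big).\tag{5}$$
Choose a vector $v$ in each nonzero cell and take the barycentric subdivision with these vertices. Every $a$ then has a unique expansion $a=\sum_v\mu_v(a)v$ with $\mu_v(a)\ge0$ in which the vertices that occur belong to a chain of faces. The top cell of the chain contains $a$. The functions $\mu_v$ are continuous, piecewise linear and positively homogeneous.

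A *landmark* is an isomorphism class of graphs whose gap vector is one of the $v$. There are finitely many landmarks.

**Algorithm 1** (Landmark encoder $\lambda$).

1. Expand $a(x)=\sum_v\mu_vv$.
2. For each $v$ with $\mu_v>0$, form $x_v=\sum_kv_kA_k(x)$.
3. Set $\lambda_\ell(x)=\mu_v$ for the class $\ell$ of $x_v$. Set all other coordinates to zero.

Step 2 is well defined because $\operatorname{supp}v\subseteq\operatorname{supp}a(x)$. On the closed cone of graphs compatible with one edge ordering, each $\lambda_\ell$ is either zero or some $\mu_v\circ a$. Hence $\lambda$ is invariant, positively homogeneous, piecewise linear and Lipschitz. In particular, a finite ReLU network computes it.

**Proposition 2.** *There is a constant $C_1=C_1(n,m)$ such that for all graphs $x,y,x',y'$,*
$$|d(x,y)-d(x',y')|\le C_1\big\|(\lambda(x)-\lambda(y))-(\lambda(x')-\lambda(y'))\big\|_1.$$

Appendix B proves this by showing that landmarks common to $x$ and $y$ can be subtracted from both without changing their distance.

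### 3.3 Approximation Error Bound

**Theorem 1** (Two MMDs). *Let $n\ge2$ and $0<\varepsilon<1$.*

*(a) There are invariant, positively homogeneous, piecewise linear maps $U,V$ from $\mathbb W_n$ into finite-dimensional Euclidean spaces such that for all $x,y$,*
$$(1-\varepsilon)\,\mathrm{GW}(x,y)^2\le\|U(x)-U(y)\|^2-\|V(x)-V(y)\|^2\le(1+\varepsilon)\,\mathrm{GW}(x,y)^2.$$

*(b) For any $0<\gamma_1<\gamma_2$, some equivariant Gaussian model with these two bandwidths and one added virtual node has distortion at most $1+\varepsilon$. Its encoder is piecewise linear, and its head is a ReLU network with one hidden layer and no biases.*

The proof is in Appendix C. The model in (b) rests on the formula
$$\mathrm{GW}^2=(1\pm\varepsilon)\,c\left(\frac{\mathrm{MMD}_{\gamma_1}^2}{\gamma_1}-\frac{\mathrm{MMD}_{\gamma_2}^2}{\gamma_2}\right)$$
for a constant $c>0$. Negative weights are essential. BGW obtain a pseudometric by requiring nonnegative weights and zero biases, and the best distortion of such heads tends to infinity with $n$, whatever their width (Appendix A).

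Replacing every node by the same number of twins preserves GW. Part (a) therefore also holds simultaneously for graphs of all sizes up to $n$.

### 3.4 Complexity Analysis

Let $S^*(n)$ be the least width of a model with $f=\mathrm{GW}$ on $\mathbb G_n\times\mathbb G_n$.

**Theorem 2** (Exact computation). *For $n\ge25$,*
$$\tfrac12\,(n-5\sqrt n)^2\le S^*(n)\le2n(n-1)+1.$$
*The upper bound is attained by anisotropic Gaussian kernels on one shared piecewise linear embedding.*

**Corollary 1.** *If $S<S^*(n)$ and a sequence of models of width $S$ converges uniformly to GW, then $\operatorname{Lip}(g)\max_s\operatorname{Lip}(\Phi_s)\to\infty$.*

The proofs are in Appendix D. Thus $S^*(n)$ is exactly the width at which higher accuracy stops forcing larger Lipschitz constants. Constants of this kind drive the generalization bound of BGW.

Table 1: Width and distortion.

| Model | Width | Distortion |
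|---|---|---|
| Any | $1$ | at least $c_2(n)\to\infty$ |
| Equivariant Gaussian | any | at least $c_2(n)$ |
| Gaussian with a virtual node | $2$ | $1+\varepsilon$ is attainable |
| Any | below $\frac12(n-5\sqrt n)^2$ | never $1$ |
| Anisotropic Gaussian | $2n(n-1)+1$ | $1$ is attainable |

**Extension: finite groups.** The constructions also apply to orbit distances, including the 2-Wasserstein distance between uniform clouds of a fixed size (Appendix E).

**Corollary 2.** *For every finite group $\Gamma\subset O(r)$, Theorem 1(a) holds on $\mathbb R^r$ for the distance $\min_{h\in\Gamma}\|x-hy\|$. This distance is also exactly a Lipschitz function of $4r+1$ Euclidean distances between invariant piecewise linear embeddings.*

## 4 Related Work

### 4.1 Embeddings of Orbit Spaces

Finite orthogonal quotients admit bi-Lipschitz Euclidean embeddings (Eriksson-Bique, 2018), but even $\mathbb R^2/\{\pm1\}$ requires distortion $\sqrt2$ (Cahill et al., 2024). Blum-Smith et al. (2025) exhibit permutation quotients with unbounded distortion, and our Lemma 1 adapts their localization at a stabilizer. Cahill et al. (2026) approach the optimal Euclidean distortion in several cases. Corollary 2 shows that a second distance removes this barrier for every finite group.

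Every finite metric space embeds isometrically in a pseudo-Euclidean space (Goldfarb, 1984). Our quadratic form is that classical construction applied to the landmarks. The new point is that its interpolation has small relative error on all pairs of graphs. Piecewise linear isometries of polyhedra into pseudo-Euclidean space (Minemyer, 2015) preserve the metric within simplices, but not distances between arbitrary points. Har-Peled & Mendel (2006) embed snowflakes of doubling metrics into $\ell_\infty^S$ with distortion $1+\varepsilon$, with $S$ growing as $\varepsilon\to0$.

Our dimension reduction is Whitney's secant argument, used for semialgebraic sets by Birbrair et al. (2021). It is applied to the normalized outer product studied by Cahill et al. (2024).

### 4.2 Approximation of Transport Distances

Additive universal approximation is known for indefinite inner products of learned features (Kim et al., 2019) and for networks predicting Wasserstein distances (Chen & Wang, 2023). Comparing sorted weights gives Mémoli's (2011) second lower bound for GW, and we interpolate the excess over that bound. Birkhoff expansions such as (1) are used by Pikhurko (2010) and Breitung et al. (2026) to compare fractional and integral edit distances. Virtual nodes appear in Gilmer et al. (2017). We know of no earlier bounds on the number of Hilbert distances needed to compute GW exactly.

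## 5 Conclusion

Two MMDs approximate GW to any relative accuracy, while exact computation needs $\Theta(n^2)$. With isotropic Gaussian kernels and an equivariant encoder, additional bandwidths give no worst-case gain, and one virtual node removes this obstruction.

These are worst-case statements about expressiveness on weighted graphs. For fixed $n$ the number of landmarks is polynomial in $1/\varepsilon$, but it grows enormously with $n$, and we claim no efficient algorithm. The lower bounds assume Lipschitz encoders, so they do not cover the discontinuous SVD preprocessing in BGW. The leading constant of $S^*(n)$ remains open.

## A Proof for Proposition 1 (Collapse)

**1) Reduction to one distance.** Rescale the head so that $d\le f\le Dd$. In an equivariant Gaussian model, all points of $Z(0)$ coincide. Let $\Phi(x)$ be the mean of $Z(x)$. By (3) and (4),
$$\mathrm{MMD}_\gamma(Z(tx),Z(ty))=\sqrt{2\gamma}\,\|\Phi(tx)-\Phi(ty)\|+O(t^2).$$
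So in both cases of the proposition there are an invariant Lipschitz map $\Phi$ and a Lipschitz function $\varphi$, with $\varphi(0)=0$, such that $\alpha_t=\|\Phi(tx)-\Phi(ty)\|$ satisfies
$$t\,d(x,y)-O(t^2)\le\varphi(\alpha_t)\le Dt\,d(x,y)+O(t^2).$$

**2) Removing the head.** For small $r>0$ put $\omega(r)=\min\{a\ge0:\varphi(a)\ge r\}$. Fix a pair with $d=d(x,y)>0$, and fix $\eta\in(0,1)$. For small $t$,
$$\omega((1-\eta)td)\le\alpha_t\le\omega((D+\eta)td).\tag{6}$$
The first inequality follows from the definition. For the second, the values $\alpha_{t'}$ with $0\le t'\le t$ cover $[0,\alpha_t]$, so $\varphi<(D+\eta)td$ on that interval.

Near zero, $\omega(r)/r$ is bounded away from zero because $\varphi$ is Lipschitz. It is bounded above by (6), since $\alpha_t=O(t)$.

For $F$ bounded near zero, let $\mathbb A[F]$ be the limit of $T^{-1}\int_T^{2T}F(\exp(-u))\,du$ along a fixed nonprincipal ultrafilter on the positive integers $T$. This average is unchanged when $F(t)$ is replaced by $F(ct)$, for $c>0$. Put
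$$M=\mathbb A[\omega(t)^2/t^2]\in(0,\infty),\qquad\rho(x,y)^2=\mathbb A[\alpha_t^2/t^2].$$
Then $\rho$ is a Hilbert distance. Averaging the square of (6) and letting $\eta\to0$ gives $Md^2\le\rho^2\le D^2Md^2$. This also holds when $d=0$, by (2) and invariance. Hence $D\ge c_2(n)$.

**3) Unboundedness.** The next lemma is used again in Appendix D.

**Lemma 1.** *Let all off-diagonal entries of $x_0\in\mathbb G_n$ lie in $(0,1)$. For all sufficiently small symmetric $u,v$ with zero diagonal,*
$$d(x_0+u,x_0+v)=\min_{\sigma\in\operatorname{Aut}(x_0)}\|u-v^\sigma\|.$$

*Proof.* If $x_0^{\sigma,\tau}=x_0$, the zero diagonal forces $\sigma=\tau\in\operatorname{Aut}(x_0)$. The squared norms in (1) belonging to all other pairs stay bounded away from zero. For small $u,v$, the least squared norm therefore belongs to a pair $(\sigma,\sigma)$ with $\sigma\in\operatorname{Aut}(x_0)$. A point mass $p$ attains it. ∎

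Andoni et al. (2018) prove that the square root of any finite metric embeds in the 2-Wasserstein space over $\mathbb R^3$ with distortion arbitrarily close to $1$. For large $n$, the measures used can be approximated by uniform clouds of $n-3$ points.

Choose $x_0$ whose automorphisms are exactly the permutations fixing three given nodes. Write the coordinates of a cloud as small perturbations of the edges from the other nodes to these three. By Lemma 1, the clouds embed in $(\mathbb G_n,d)$ up to scale. Square roots of expander metrics have unbounded distortion in $L_1$, and hence in Hilbert space. So $c_2(n)\to\infty$. ∎

A ReLU head with nonnegative weights and no biases computes $\sum_sw_s\alpha_s$ with $w_s\ge0$. This is an $L_1$ distance, so the same obstruction applies to it.

## B Proof for Proposition 2 (Cancellation)

Put $x^\downarrow=\sqrt2\,(x_{(1)},\dots,x_{(N)})$. It is linear in $a(x)$, and $\|x^\downarrow\|=\|x\|$. Define the *excess*
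$$e(x,y)=d(x,y)^2-\|x^\downarrow-y^\downarrow\|^2.$$
Fix two edge orderings, with initial segments $A_k$ and $B_k$. Let $x=\sum a_kA_k$ and $y=\sum b_kB_k$, where $a,b\in\mathbb R^N_+$. Put
$$\delta_{ij}(\sigma,\tau)=2\min(i,j)-\langle A_i,B_j^{\sigma,\tau}\rangle.$$
This is an integer in $[0,n^2]$, and it vanishes exactly when the two matrices have nested supports. Expanding the squares in (1) gives
$$e(x,y)=\min_p\sum_{\sigma,\tau}p_\sigma p_\tau E(\sigma,\tau),\qquad E(\sigma,\tau)=2\sum_{i,j}a_ib_j\delta_{ij}(\sigma,\tau).\tag{7}$$
In particular, $e(x,y)=0$ if $x$ and $y$ share an ordering.

Call $K\subseteq[N]$ *dominant* for $a$ if $a_k>0$ for all $k\in K$, and $a_k>Ca_j$ for all $k\in K$ and $j\notin K$. Call it *weakly dominant* if the corresponding weak inequalities hold.

**Lemma 2** (Dominant gaps do not affect the excess). *Suppose $A_k=B_k$ for all $k\in K$. There is a compact set $\mathcal M$ of matrices with entries in $[0,2n^2]$, vanishing in the rows and columns indexed by $K$, such that*
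$$e(x,y)=\min_{M\in\mathcal M}a^\top Mb$$
*whenever $K$ is weakly dominant for both $a$ and $b$.*

*Proof.* Call $(\sigma,\tau)$ *good* if $B_k^{\sigma,\tau}=A_k$ for all $k\in K$, and *bad* otherwise. The identity pair is good. For a good pair, nesting gives $\delta_{ij}=0$ whenever $i\in K$ or $j\in K$. Let $\mathcal M$ consist of the matrices $2\sum p_\sigma p_\tau\delta(\sigma,\tau)$ for which all pairs from $\operatorname{supp}p$ are good.

By continuity we may assume that $K$ is dominant for $a$ and $b$. It suffices to show that all pairs from the support of an optimal $p$ are good.

Let $\bar a,\bar b$ be the largest gaps outside $K$, taken to be zero if $K=[N]$. Put $E_0=n^6\bar a\bar b$. Good pairs have $E\le E_0$, so $e\le E_0$. A bad pair has $\delta_{kk}\ge1$ for some $k\in K$, and hence
$$E\ge2a_kb_k>(n!)^2E_0.\tag{8}$$

Choose $\sigma_0$ with $p_{\sigma_0}\ge1/n!$. By (8), $(\sigma_0,\sigma_0)$ is good. Let $T$ be the set of $\sigma$ for which $(\sigma,\sigma_0)$ is good. For $\sigma\in T$ and $k\in K$, rows $\sigma(i)$ and $\sigma_0(i)$ of $B_k$ coincide for every $i$. Since $B_k$ is symmetric, so do the corresponding columns. Thus every pair in $T\times T$ is good.

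Suppose $\theta=1-p(T)>0$. Conditioning $p$ on $T$ gives cost at least $e$ in (7). For $\sigma\notin T$, both $(\sigma,\sigma_0)$ and its transpose $(\sigma_0,\sigma)$ are bad. Hence
$$e>(1-\theta)^2e+2\theta\,p_{\sigma_0}(n!)^2E_0\ge(1-2\theta)e+2\theta E_0\ge e,$$
a contradiction. ∎

If $\mu_v(a)>0$, then $v$ lies in the closure of the cell of $a$. This has two consequences.

- **(P1)** Every closed half-space bounded by a hyperplane (5) that contains $a$ also contains $v$.
- **(P2)** The set $\operatorname{supp}v$ is dominant for $a$. Indeed, if $v_k>0=v_j$, then (P1) rules out $a_k\le Ca_j$. It also rules out $a_k=0$ whenever $v_k>0$.

*Proof of Proposition 2.* For $0\le w\le\lambda(x)$, put $x[w]=\sum_\ell w_\ell\,x_{a(\ell)}$. This graph shares the ordering of $x$, and $\lambda(x[w])=w$. Also $x[\lambda(x)]=x$.

Let $\Delta=\lambda(x)-\lambda(y)$, with positive and negative parts $\Delta_\pm$. Let $C_1$ be the largest norm of a landmark. We claim that
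$$d(x,y)=d(x[\Delta_+],y[\Delta_-])\le C_1\|\Delta\|_1.\tag{9}$$
The inequality follows from (2). For the equality, put $w=\min(\lambda(x),\lambda(y))$ coordinatewise. We may assume $w\ne0$.

The gap vectors of the landmarks in $\operatorname{supp}w$ have nested supports. Choose one, $v$, with the largest support $K$. Relabel $y$ so that $x_v=y_v$. Then $A_k(x)=A_k(y)$ for $k\in K$, since these are level sets of $x_v$.

For $0\le t<1$, the graphs $x[\lambda(x)-tw]$ and $y[\lambda(y)-tw]$ both give $v$ a positive coefficient. By (P2), $K$ is dominant for both. As $t$ varies, their gaps change only inside $K$, so their excess is constant by Lemma 2. The difference of their gap vectors is constant too. Hence their distance is constant, and letting $t\to1$ proves (9).

For a second pair with difference $\Delta'$, the triangle inequality and (9) give
$$|d(x,y)-d(x',y')|\le d(x[\Delta_+],x'[\Delta'_+])+d(y[\Delta_-],y'[\Delta'_-])\le C_1\|\Delta-\Delta'\|_1.\qquad∎$$

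## C Proof of the Error Bound in Theorem 1

Call $K$ *shared* by $x$ and $y$ if it is dominant for $a(x)$ and $a(y)$, and some relabeling of $y$ has $A_k(y)=A_k(x)$ for all $k\in K$. The empty set is shared.

**Lemma 3.** *If $K$ is a maximal shared set, then all gaps of $x$ and $y$ outside $K$ are at most $C_2\,d(x,y)$, where $C_2=2(4C)^Nn!$.*

*Proof.* Relabel $y$ so that $\rho=\|x-y\|\le n!\,d(x,y)$. Corresponding gaps of $x$ and $y$ differ by at most $2\rho$. Suppose, by symmetry, that $x$ has a gap $t>2(4C)^N\rho$ outside $K$.

Consider the $N$ disjoint intervals $[\theta/(4C),\theta)$ with $\theta=t(4C)^{-i}$ and $0\le i<N$. At most $N-1$ gaps of $x$ are smaller than $t$, so one interval contains none. Fix its $\theta$, and note that $2\rho<\theta/(4C)$.

The set $K'=\{k:a_k(x)\ge\theta\}$ strictly contains $K$. For both graphs, gaps in $K'$ exceed $\theta/2$ and gaps outside it are below $\theta/(2C)$. So $K'$ is dominant for both. For $k\in K'$, the inequality $a_k(x)>2\rho$ gives $A_k(x)=A_k(y)$. Thus $K'$ is shared, contradicting maximality. ∎

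**1) The quadratic form.** Define a symmetric matrix indexed by landmarks:
$$Q_{\ell\ell'}=\tfrac12\big(\|\ell\|^2+\|\ell'\|^2-d(\ell,\ell')^2\big)=\langle\ell^\downarrow,\ell'^\downarrow\rangle-\tfrac12e(\ell,\ell').$$
We have $x^\downarrow=\sum_\ell\lambda_\ell(x)\ell^\downarrow$, and $e$ vanishes between landmarks occurring in the same graph. With $a=a(x)$, $b=a(y)$ and $\Delta=\lambda(x)-\lambda(y)$, it follows that
$$\Delta^\top Q\Delta-d(x,y)^2=\sum_{v,u}\mu_v(a)\mu_u(b)\,e(x_v,y_u)-e(x,y).\tag{10}$$

**2) The interpolation error.** Take a maximal shared set $K$ and relabel $y$ accordingly. Let $F(a,b)=\min_{M\in\mathcal M}a^\top Mb$ be as in Lemma 2. By (P1), $K$ is weakly dominant for every $v$ and $u$ occurring in (10). Thus
$$e(x_v,y_u)=F(v,u),\qquad e(x,y)=F(a,b).$$
If $a$ or $b$ is supported in $K$, all these numbers vanish, and so does (10).

Otherwise let $a_i$ and $b_j$ be the largest coordinates outside $K$. For $k\notin K$, the ratio $a_k/a_i$ lies between consecutive multiples of $1/m$ in $[0,1]$. By (P1),
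$$0\le v_k\le v_i,\qquad|v_k-v_ia_k/a_i|\le v_i/m.$$
The same holds for $u$ and $b$, with $j$ in place of $i$. The matrices in $\mathcal M$ involve only coordinates outside $K$, so
$$\Big|F(v,u)-\frac{v_iu_j}{a_ib_j}F(a,b)\Big|\le2n^2N^2\cdot\frac{2v_iu_j}m\le\frac{n^6}m\,v_iu_j.$$
Sum with weights $\mu_v(a)\mu_u(b)$, using $\sum_v\mu_v(a)v_i=a_i$ and $\sum_u\mu_u(b)u_j=b_j$. Lemma 3 gives
$$|\Delta^\top Q\Delta-d(x,y)^2|\le\frac{n^6}m\,a_ib_j\le\frac{n^6C_2^2}m\,d(x,y)^2.$$
The constant $C_2$ does not depend on $m$, so we may choose $m\ge n^6C_2^2/\varepsilon$. Write $Q=Q_+-Q_-$ with $Q_\pm$ positive semidefinite. Then $U=Q_+^{1/2}\lambda/n$ and $V=Q_-^{1/2}\lambda/n$ prove (a).

**3) Two bandwidths.** Place $U$ and $V$ in orthogonal subspaces, and let $z_*$ be a unit vector orthogonal to both. For small $t>0$, put every real node at $t(U(x)+V(x))/n$. Put the virtual node at $z_*+t(U(x)-V(x))$.

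Write $\Delta U=U(x)-U(y)$ and $\Delta V=V(x)-V(y)$. The maps $U,V$ are bounded on $\mathbb G_n$ and Lipschitz for $d$. By (4), the difference of the kernel means is
$$\frac t{n+1}\Big(D\kappa(0)(\Delta U+\Delta V)+D\kappa(z_*)(\Delta U-\Delta V)\Big)+O\big(t^2d(x,y)\big),$$
uniformly in $x,y$. By (3),
$$\frac{(n+1)^2}{4\gamma t^2}\mathrm{MMD}_\gamma^2=\|\Delta U\|^2+\|\Delta V\|^2+\exp(-\gamma)\big(\|\Delta U\|^2-\|\Delta V\|^2\big)+O(t)\,d(x,y)^2.$$
Subtract these identities for $\gamma_1$ and $\gamma_2$, and take $t$ small. Suitable constant multiples $\beta_1,\beta_2$ of the two MMDs then satisfy
$$|\beta_1^2-\beta_2^2-\mathrm{GW}^2|\le2\varepsilon\,\mathrm{GW}^2.$$

**4) The head.** We may assume $\varepsilon<1/4$. Since $\beta_1=O(\mathrm{GW})$, the last inequality gives $\beta_2\le c\beta_1$ for some $c<1$. On $[0,c]$, approximate the positive function $\sqrt{1-r^2}$ to relative error $\varepsilon$ by a piecewise linear function $w_0+\sum_iw_i(r-r_i)_+$. The head
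$$w_0(\beta_1)_++\sum_iw_i(\beta_2-r_i\beta_1)_+$$
then equals $(1+O(\varepsilon))\mathrm{GW}$, with an absolute implied constant. Rescaling the head and adjusting $\varepsilon$ proves (b). ∎

## D Details of the Complexity Analysis

### D.1 Upper Bound in Theorem 2

Take $m=1$. For $\Delta=\lambda(x)-\lambda(y)$, put $Y=\Delta\Delta^\top/\|\Delta\|$, with $Y=0$ if $\Delta=0$. If $\theta$ is the angle between two such vectors $\Delta,\Delta'$, then
$$\|Y-Y'\|^2=\|\Delta\|^2+\|\Delta'\|^2-2\|\Delta\|\|\Delta'\|\cos^2\theta\ge\min_\pm\|\Delta\pm\Delta'\|^2.$$
By Proposition 2 and the symmetry of $d$, the distance $d(x,y)$ is a Lipschitz function of $Y$.

As the four graphs range over $\mathbb W_n$, the differences $Y-Y'$ form a semialgebraic cone of dimension at most $4N$. The closure $\Sigma$ of its set of unit vectors is compact and has dimension at most $4N-1$.

For each $X\in\Sigma$, the equations $\langle R_s,X\rangle=0$ for $1\le s\le4N$ define a subspace of codimension $4N$ among tuples of symmetric matrices $(R_s)$. The union of these subspaces has positive codimension. Choose a tuple outside it, scaled so that $\|R_s\|\le1/2$. By compactness of $\Sigma$, the matrix $Y$ is a Lipschitz function of the numbers $\langle R_s,Y\rangle$.

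Put $R_0=0$ and $\alpha_s=\|(I+R_s)^{1/2}\Delta\|$ for $0\le s\le4N$. Then
$$\langle R_s,Y\rangle=\alpha_s^2/\alpha_0-\alpha_0,$$
which is Lipschitz on the cone $0\le\alpha_s\le2\alpha_0$, with value zero at the origin. Hence $d$ is a Lipschitz function of $\alpha_0,\dots,\alpha_{4N}$. McShane's theorem extends this function to all of $\mathbb R^{4N+1}$.

Finally, put every node at $\lambda(x)$ and use the kernels $\exp(-(z-z')^\top(I+R_s)(z-z'))$. Their MMDs are $(2-2\exp(-\alpha_s^2))^{1/2}$. These are bi-Lipschitz functions of $\alpha_s$ on its bounded range over $\mathbb G_n$. ∎

### D.2 Lower Bound in Theorem 2

We show that each independent tie between optimal alignments uses up one MMD. For a polytope $P$, write $h_P(\xi)=\max_{z\in P}\langle z,\xi\rangle$.

**Lemma 4.** *Let $P$ be a polytope in a Euclidean space. Let each of $\beta_1,\dots,\beta_S$ be a linear form or a seminorm $\xi\mapsto\|L_s\xi\|$, with $L_s$ linear into a Hilbert space. Suppose that for some $L$ and all $\xi,\xi'$,*
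$$|h_P(\xi)-h_P(\xi')|\le L\sum_s|\beta_s(\xi)-\beta_s(\xi')|.\tag{11}$$
*Then $\dim P\le S$.*

*Proof.* Induct on $S$. If $S=0$, then $h_P$ is constant and $P=\{0\}$.

If $\beta_S$ is linear, restrict (11) to its kernel. This removes $\beta_S$ and replaces $P$ by its orthogonal projection, whose dimension is at least $\dim P-1$. The induction hypothesis applies.

Otherwise $\beta_S$ is a nonzero seminorm. The vectors that expose $P$ itself or a facet of $P$ span the space. So one of them, $\xi_0$, has $\beta_S(\xi_0)>0$. Let $P'$ be the face it exposes.

Apply (11) to $\xi_0+t\xi$ and $\xi_0+t\xi'$, divide by $t$, and let $t\downarrow0$. Then $h_P$ becomes $h_{P'}$. Seminorms that are positive at $\xi_0$ become linear forms, and the other $\beta_s$ are unchanged. In particular, $\beta_S$ becomes $\langle w,\cdot\rangle$ with $\langle w,\xi_0\rangle>0$.

Differences of points of $P'$ are orthogonal to $\xi_0$, so projection onto $w^\perp$ is injective on the affine hull of $P'$. Restricting to $w^\perp$ and using induction gives $\dim P-1\le\dim P'\le S-1$. ∎

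**1) The base graph.** Let $q=2^k\in[\sqrt n,2\sqrt n)$, $H=\mathbb F_2^k$ and $b=\lfloor n/q\rfloor$. Form $b$ disjoint blocks of nodes, each a copy of $H$. Let $\Gamma=H^b$ translate the blocks independently and fix the remaining nodes.

Choose $x_0$ with edge weights in $(0,1)$ that are constant on each $\Gamma$-orbit of edges and distinct on distinct orbits. An automorphism of $x_0$ preserves each block and the sum of any two nodes within it, so it translates that block. It also fixes each remaining node. Thus $\operatorname{Aut}(x_0)=\Gamma$.

Let $W=\bigoplus_{i<j}\mathbb R^{H\times H}$ be the space of perturbations of edges between different blocks. With $T_c$ denoting translation by $c\in H\times H$, the action is $(v^h)_{ij}=T_{(h_i,h_j)}v_{ij}$. By Lemma 1, for small $u,v\in W$,
$$d(x_0+u,x_0+v)^2=\|u\|^2+\|v\|^2-2\max_{h\in\Gamma}\langle u^h,v\rangle.\tag{12}$$

**2) Many ties at a point of differentiability.** Suppose a model of width $S$ is exact. Choose a small $v\in W$ such that all the maps $v\mapsto\Phi_s(x_0+v)$ are differentiable at $v$, and all Fourier coefficients of all the $v_{ij}$ are nonzero. Almost every small $v$ qualifies.

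The translates of $v_{ij}$ form a basis of $\mathbb R^{H\times H}$. So for small $\eta>0$ there is a small $u\in W$ with
$$\langle T_cu_{ij},T_{c'}v_{ij}\rangle=-\eta\,\mathbf 1[c=c']\qquad\text{for all }c,c'.$$
The translates of $u_{ij}$ then form a basis too. Moreover,
$$\langle u^h,v\rangle=-2\eta\,\#\{i<j:h_i=h_j=0\},$$
so every $h\in(H\setminus\{0\})^b$ is optimal in (12). Let $P=\operatorname{conv}\{u^h-v:h\text{ optimal}\}$.

Fix $o\in H\setminus\{0\}$. For $i<j$ and $r,r'\in H\setminus\{0,o\}$, take the alternating sum of $u^h$ over $(h_i,h_j)\in\{r,o\}\times\{r',o\}$, with all other coordinates equal to $o$. It vanishes outside component $(i,j)$, where it equals
$$(T_{(r,r')}-T_{(r,o)}-T_{(o,r')}+T_{(o,o)})\,u_{ij}.$$
These vectors are linearly independent and parallel to the affine hull of $P$. Therefore
$$\dim P\ge\binom b2(q-2)^2\ge\tfrac12\big((n/q-2)(q-2)\big)^2\ge\tfrac12(n-5\sqrt n)^2,$$
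where the last step uses $q+n/q\le\frac52\sqrt n$.

**3) Differentiation.** Keep $x=x_0+u$ fixed and vary $y=x_0+v+t\xi$, with $\xi\in W$. By (12), the right derivative of $d(x,y)^2$ at $t=0$ is $-2h_P(\xi)$.

The right derivative of $\alpha_s(x,y)$ is linear in $\xi$ if $\alpha_s>0$ at $t=0$. Otherwise it is $\|D\Phi_s(x_0+v)\xi\|$. The head is Lipschitz and $d$ is bounded, so $d^2$ is a Lipschitz function of $(\alpha_s)$. Comparing two directions and letting $t\downarrow0$ gives (11). Lemma 4 yields $S\ge\dim P$. ∎

### D.3 Proof of Corollary 1

Suppose the product is bounded along a subsequence. Rescale so that every $\Phi_s$ is $1$-Lipschitz and the heads have bounded Lipschitz constants. Note that $g(0)=f(x,x)\to0$.

By Arzelà–Ascoli, along a further subsequence the functions $\alpha_s$ converge uniformly and the heads converge locally uniformly. Each limit of $\alpha_s$ is a Hilbert distance, realized by an invariant $1$-Lipschitz map. The limit is an exact model of width $S<S^*(n)$, a contradiction. ∎

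## E Extension: Finite Groups

First let $\Gamma$ permute the coordinates of $\mathbb R_+^N$. Define $A_k$ as the indicator vector of the $k$ largest coordinates, and drop the factors caused by counting each edge twice. In (1) and (7), the minimum is now over single group elements, and (2) is immediate. Keep $C=n^3n!$ for any $n\ge2$ with $N\le\binom n2$.

Lemma 2 holds because, by (8), every bad element costs more than the identity. The proofs of Proposition 2, Lemma 3 and Theorem 1(a) then apply unchanged.

For a general finite $\Gamma\subset O(r)$, the map $\iota(x)=|\Gamma|^{-1/2}(hx)_{h\in\Gamma}$ is an equivariant linear isometry into a permutation representation. Let $\mathbf 1$ be the all-ones vector there. Since $\lambda$ is piecewise linear,
$$\lambda(\mathbf 1+t\iota(x))=\lambda(\mathbf 1)+t\tilde\lambda(x)\qquad\text{for small }t>0,$$
where $\tilde\lambda$ is invariant, positively homogeneous and piecewise linear on $\mathbb R^r$.

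The map $x\mapsto\mathbf 1+t\iota(x)$ multiplies orbit distances by $t$. So Proposition 2 and Theorem 1(a) transfer to $\tilde\lambda$. The argument of Appendix D.1, with $r$ in place of $N$, gives the exact representation by $4r+1$ Euclidean distances. This proves Corollary 2. ∎
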